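\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\K{\mathbb{K}}
\def\CM{\mathcal{M}}
\def\CF{\mathcal{F}}
\def\supp{{\rm supp}}
\def\prox{{\rm Prox}_{\alpha\lambda\|\cdot\|_q^q}}

\title{Beyond Quadratic Convergence for\\ $L_q$ $(0\le q<1)$ Norm Regularized Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal semismooth Newton pursuit of Zhou, Xiu, Wang and Peng solves $L_q$ norm regularized problems with two gradients and one generalized Hessian per iteration. It converges quadratically if the gradient of the loss is strongly semismooth and a second-order sufficient condition holds. We show that faster rates are possible at this cost, even when the loss has no Hessian at the solution. Under the same assumptions we obtain errors satisfying $e_{k+1}=o(e_k^2)$, and we obtain superlinear convergence without semismoothness. If the loss is also definable, for example semialgebraic, the order rises to $5/2$. If it is piecewise smooth, the order rises to $2+\sqrt2$. These two results need only quadratic growth, so singular generalized Hessians are allowed. Finally, we prove that no deterministic method of this cost can guarantee an order above $2+\sqrt2$, even for strongly convex losses with Lipschitz Hessians.
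\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{P}
\min_{x\in\R^n}\ F(x):=f(x)+\lambda\|x\|_q^q, \tag{SOLq}
\end{equation}
in which the loss $f$ is of class $C^1$ with $\inf f>-\infty$, $\lambda>0$, $q\in[0,1)$, and $\|x\|_q^q=\sum_i|x_i|^q$ with $0^0=0$.

Zhou, Xiu, Wang and Peng \cite{ZXWP} solve it by proximal semismooth Newton pursuit (PSNP) and a conditional variant. Their main result \cite[Theorems 4.1 and 4.2]{ZXWP} assumes a second-order sufficient condition (SOSC) at an accumulation point $x^*$, and a line search parameter smaller than the curvature at $x^*$. It states that $e_k:=\|x^k-x^*\|$ tends to zero superlinearly if $\nabla f$ is semismooth, and that $e_{k+1}=O(e_k^2)$ if $\nabla f$ is strongly semismooth.

An iteration of PSNP evaluates \emph{two gradients and one generalized Hessian}, and factorizes one matrix. We ask how fast a method can converge at this cost. The cost must be fixed, because merging two iterations into one squares the order.

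\subsection{Prior arts}
{\bf a) Newton methods for (SOLq).} For losses with Lipschitz Hessians, Wu, Pan and Yang \cite{WPY} reach orders up to $3/2$ under an error bound and further conditions. Wang, Yang and Zhu \cite{WYZ} reach order two at nonsingular local minimizers. Xia, Tao and Yin \cite{XTY} prove sequence convergence and complexity bounds for a subspace cubic Newton method. For losses that are not twice differentiable, the quadratic rate of \cite{ZXWP} is the best that we know of. In other settings, singular Jacobians and nonisolated solutions are handled by regularization \cite{LW} or by several linearizations per iteration \cite{CD}. We do not treat nonisolated solutions.

{\bf b) Orders above two.} For smooth equations, using each Jacobian twice gives order three, as shown by Traub \cite{Traub} and Shamanskii \cite{Sham}. King \cite{King} and Werner \cite{Werner} gain order by evaluating the Jacobian at a point predicted with the previous Jacobian. We borrow both ideas. Both require the Jacobian to be continuous at the solution, and Example \ref{ex:kink} shows that reusing it can bring no gain in order at a kink. The semismooth method with lazy Hessians in \cite{ADS} obtains superlinear rates under conditions of Dennis--Mor\'e type.

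Several other ideas are related to ours. Kojima and Shindo \cite{KS} keep one quasi-Newton matrix per smooth piece. Potra, Qi and Sun \cite{PQS} use one-sided smoothness in scalar secant methods. Jacobson and Oksman \cite{JO} fit homogeneous models to past iterates. Ding, Feng and Li \cite{DFL} move the iterate of a polyhedral projection problem to a point with a nonsingular generalized Jacobian. On the side of lower bounds, Arjevani, Shamir and Shiff \cite{ASS} show that second-order methods need $\Omega(\log\log(1/\epsilon))$ calls. Our lower bound uses a resisting oracle in the sense of \cite{NY} and determines the exact order.

\begin{table}[t]
\centering\small
\caption{Local rates for \eqref{P}. QG stands for quadratic growth, which is weaker than SOSC. The last six rows have the same eventual number of gradients, Hessians and factorizations per iteration.}\label{tab}
\begin{tabular}{llll}\toprule
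Method & Loss & Condition at $x^*$ & $e_{k+1}$\\\midrule
HpgSRN \cite{WPY} & Lipschitz Hessian & error bound and others & $O(e_k^{3/2})$\\
IReNA \cite{WYZ} & Lipschitz Hessian & SOSC & $O(e_k^2)$\\
PSNP \cite{ZXWP} & $\nabla f$ semismooth & SOSC & $o(e_k)$\\
PSNP \cite{ZXWP} & $\nabla f$ strongly semismooth & SOSC & $O(e_k^2)$\\\midrule
Rule A & $\nabla f$ directionally differentiable & SOSC & $o(e_k)$\\
Rule A & $\nabla f$ strongly semismooth & SOSC & $o(e_k^2)$\\
Rule B & $\nabla f$ strongly semismooth, $f$ definable & QG & $O(e_k^{5/2})$\\
Rule C & piecewise smooth & QG & $O(e_k^{2+\sqrt2})$\\\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
We keep the proximal step of PSNP and replace its Newton step by one of three rules. None of them needs a parameter tied to the curvature at $x^*$. Table \ref{tab} lists the rates.
\begin{itemize}
\item[A.] \emph{A faster rate under the same assumptions.} Rule A gives $e_{k+1}=o(e_k^2)$ under the assumptions for which \cite{ZXWP} gives $O(e_k^2)$. For superlinear convergence, it needs only directional differentiability of $\nabla f$ at $x^*$ in place of semismoothness (Theorem \ref{thm:A}).
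\item[B.] \emph{Higher orders under a weaker second-order condition.} For definable or piecewise smooth losses, quadratic growth yields an open cone at $x^*$ on which the generalized Hessians are invertible and vary in a controlled way. Rules B and C find such a cone and keep their evaluation points inside it. They attain the Q-orders $5/2$ and $2+\sqrt2$ (Theorem \ref{thm:BC}). Rule C covers all four losses studied in \cite{ZXWP}.
\item[C.] \emph{A matching lower bound.} For piecewise smooth losses, $2+\sqrt2$ is the largest order that a deterministic method of this cost can guarantee (Theorem \ref{thm:low}).
\end{itemize}

\subsection{Organization}
Section \ref{sec:pre} collects the tools. Section \ref{sec:opt} studies the gradient near a minimizer and constructs the cones. Section \ref{sec:alg} presents the algorithm, its convergence theory, the lower bound and some examples. Section \ref{sec:con} concludes.

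\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
Norms are Euclidean or the induced operator norms, and $D$ denotes the derivative. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. Where $\nabla f$ is locally Lipschitz, $\partial^2f$ denotes its Clarke Jacobian. This map has compact values, is upper semicontinuous and satisfies the mean value theorem \cite[Section 2.6]{Clarke}. For $x$ with support $S=\supp(x)$, put
\begin{align*}
g(x)&:=\nabla_Sf(x)+\lambda q\,\big({\rm sgn}(x_i)|x_i|^{q-1}\big)_{i\in S},\\
\CM(x)&:=\big\{H_S-\lambda q(1-q)\,{\rm Diag}(|x_i|^{q-2})_{i\in S}:\ H\in\partial^2f(x)\big\},
\end{align*}
where $H_S$ is a principal submatrix and $g(0):=0$. These are the reduced gradient and generalized Hessians of \cite{ZXWP}. Vectors indexed by $S$ are padded with zeros when needed. We use three kinds of regularity.
\begin{itemize}
\item \emph{Strong semismoothness.} As in \cite{ZXWP}, $f$ is $SC^2$ at $x$ if $\nabla f$ is Lipschitz near $x$, directionally differentiable at $x$, and $Hd=(\nabla f)'(x;d)+O(\|d\|^2)$ for $H\in\partial^2f(x+d)$. Integrating along rays gives $\nabla f(x+d)=\nabla f(x)+(\nabla f)'(x;d)+O(\|d\|^2)$.
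\item \emph{Piecewise smoothness.} We call $f$ piecewise smooth at $x$ if, for $y$ near $x$, we have $\nabla f(y)\in\{\Gamma_1(y),\dots,\Gamma_N(y)\}$ for maps $\Gamma_l$ with Lipschitz Jacobians. Then $\nabla f$ is directionally differentiable, and by \cite[Chapter 4]{Scholtes}
\begin{equation}\label{active}
\partial^2f(y)\subseteq{\rm co}\{D\Gamma_l(y):\ \Gamma_l(y)=\nabla f(y)\}.
\end{equation}
\item \emph{Definability.} We call $f$ definable at $x$ if its restriction to a ball around $x$ is definable in an o-minimal expansion of the real field. Semialgebraic and real analytic functions are examples.
\end{itemize}
We need the following facts on definable objects; see \cite{vdD} for the first two.
\begin{itemize}
\item[(O1)] Definable subsets of $\R$ are finite unions of points and intervals. Definable functions of one variable have one-sided limits in $[-\infty,\infty]$. Derivatives and pointwise limits of definable families are definable.
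\item[(O2)] A definable function on an open set is $C^2$ on a dense open definable subset. A definable set with empty interior is nowhere dense and has measure zero.
\item[(O3)] An o-minimal expansion of the real field stays o-minimal when $\exp$ is added \cite{Spe}.
\item[(O4)] Let $h$ be Lipschitz and definable on an open ball $B$, and let $V$ be a subspace. At every point of a dense, relatively open, definable subset of $V\cap B$, each Clarke subgradient of $h$ projects onto the gradient of $h|_V$. This is the projection formula of \cite{BDLS} for a stratification compatible with $V$.
\end{itemize}

\subsection{Proximal operator of the $L_q$ norm}
For $\alpha>0$, let $\prox(a)$ be the set of minimizers of $\frac12\|w-a\|^2+\alpha\lambda\|w\|_q^q$. The explicit description in \cite[Proposition 2.3]{ZXWP} has the following consequence.

\begin{proposition}\label{prop:prox}
There are $c,\kappa>0$, depending only on $\alpha\lambda$ and $q$, such that every $w\in\prox(a)$ satisfies $\|w-a\|_\infty\le\kappa$ and
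\[
|w_i|\ge c,\qquad w_i-a_i+\alpha\lambda q\,{\rm sgn}(w_i)|w_i|^{q-1}=0\qquad\text{for } i\in\supp(w).
\]
\end{proposition}

A point $x^*$ is \emph{P-stationary} with step $\alpha$ if $x^*\in\prox(x^*-\alpha\nabla f(x^*))$. Such a point satisfies $g(x^*)=0$ and $\|\nabla f(x^*)\|_\infty\le\kappa/\alpha$.

\section{Optimality Analysis}\label{sec:opt}
In this section $x^*\ne0$ is P-stationary and $\nabla f$ is Lipschitz near $x^*$. Let $S^*=\supp(x^*)$, $s=|S^*|$ and $F^*=F(x^*)$. We identify $\R^s$ with the vectors that vanish off $S^*$, and regard $g$ as a Lipschitz map on a neighbourhood of $x^*$ in $\R^s$.

\subsection{Second-order optimality conditions}
The condition used in \cite{ZXWP} is
\begin{equation}\label{SOSC}
\text{every } M\in\CM(x^*)\text{ is positive definite.}\tag{SOSC}
\end{equation}
Quadratic growth means that, for some $\eta>0$,
\begin{equation}\label{QG}
F(x)\ge F^*+\eta\|x-x^*\|^2\quad\text{for all }x\in\R^s\text{ near }x^*.\tag{QG}
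\end{equation}

\begin{lemma}\label{lem:sosc}
Under \eqref{SOSC}, the matrices in $\CM(x)$ are uniformly positive definite for $x\in\R^s$ near $x^*$, the map $g$ is strongly monotone there, and \eqref{QG} holds. Under \eqref{QG}, $x^*$ is a strict local minimizer of $F$ on $\R^n$.
\end{lemma}
\begin{proof}
Compactness and upper semicontinuity give uniform positive definiteness. The mean value theorem then gives strong monotonicity, which together with $g(x^*)=0$ gives \eqref{QG}. Finally, $f$ is Lipschitz near $x^*$ and $|t|^q/|t|\to\infty$ as $t\to0$. So if $x\in\R^n$ is near $x^*$ and has nonzero entries off $S^*$, setting them to zero strictly decreases $F$.
\end{proof}

\begin{lemma}\label{lem:G}
Let \eqref{QG} hold and let $\nabla f$ be directionally differentiable at $x^*$. Then $G:=g'(x^*;\cdot)$ is Lipschitz, positively homogeneous and maps $\R^s$ onto $\R^s$. As $z\to0$ in $\R^s$,
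\begin{equation}\label{exp1}
g(x^*+z)=G(z)+o(\|z\|),\qquad \|g(x^*+z)\|\asymp\|z\|,\qquad F(x^*+z)-F^*\asymp\|z\|^2 .
\end{equation}
If $f$ is $SC^2$ at $x^*$, then for $M\in\CM(x^*+z)$,
\begin{equation}\label{exp2}
g(x^*+z)=G(z)+O(\|z\|^2),\qquad Mz=G(z)+O(\|z\|^2).
\end{equation}
\end{lemma}
\begin{proof}
The rescaled maps
\[
g_\rho(u):=g(x^*+\rho u)/\rho
\]
are uniformly Lipschitz on bounded sets for small $\rho$, and converge pointwise to $G$ as $\rho\downarrow0$. Hence $G$ is Lipschitz and the convergence is uniform on bounded sets. This is the first relation in \eqref{exp1}. Integrating it gives $F(x^*+\rho u)-F^*=\frac{\rho^2}2\langle G(u),u\rangle+o(\rho^2)$, so $\langle G(u),u\rangle\ge2\eta\|u\|^2$. The other relations in \eqref{exp1} follow. A continuous map with this coercivity is onto, by Brouwer's theorem. Finally, \eqref{exp2} holds because the penalty is smooth near $x^*$ in $\R^s$.
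\end{proof}

\subsection{Cones of regularity}
Under \eqref{QG}, the generalized Hessians may jump, and may be singular arbitrarily close to $x^*$. We show that both difficulties disappear on a suitable cone. Call an open ball $U\subset\R^s$ \emph{admissible} if its closure lies in $\{u:0<\|u\|<1\}$.

\begin{theorem}[Definable losses]\label{thm:coneB}
Let \eqref{QG} hold and let $f$ be $SC^2$ and definable at $x^*$. There are an admissible ball $U$ and $\rho_0,C>0$ with the following property. For $u,u'\in U$, $0<\rho'\le\rho<\rho_0$ and $M\in\CM(x^*+\rho u)$,
\begin{equation}\label{coneB}
\|M^{-1}\|\le C,\qquad \|g(x^*+\rho'u')-\rho'Mu'\|\le C\rho'\big(\rho+\|u'-u\|^2\big).
\end{equation}
\end{theorem}
\begin{proof}
By (O3) we may assume that $g$ is definable near $x^*$. Then $G$ is definable, so it is $C^1$ on an open set of full measure. The image under $G$ of the complement is null because $G$ is Lipschitz. The image of the critical points is null by Sard's theorem. Since $G$ is onto and homogeneous, there is an admissible ball $U$ on which $G$ is $C^1$ and $DG$ is invertible. We shrink $U$ finitely many times, using the following principle.
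\begin{quote}
$(*)$ Suppose that a definable property of $(u,\rho)$ holds, for each $u$ in a ball, for all small $\rho>0$. Then it holds on $U'\times(0,\rho_0)$ for some smaller ball $U'$ and some $\rho_0>0$.
\end{quote}
Indeed, let $\epsilon(u)$ be the supremum of those $\epsilon\le1$ for which the property holds on $\{u\}\times(0,\epsilon)$. This function is positive and definable, so it is continuous at some point by (O2).

\emph{Smoothness.} Apply (O2) to $g$ and (O4) to the components of $\nabla f$. We get an open definable set $W\subset\R^s$, dense near $x^*$, on which $g$ is $C^2$ and $\CM=\{Dg\}$. By (O1), for each $u$ the point $x^*+\rho u$ lies either in $W$ for all small $\rho$ or outside $W$ for all small $\rho$. The $u$ of the second kind contain no ball, since otherwise $(*)$ would contradict the density of $W$. By (O2) and $(*)$ we may therefore assume that $x^*+\rho u\in W$ on $U\times(0,\rho_0)$. There $g_\rho$ is $C^2$ and $\CM(x^*+\rho u)=\{Dg_\rho(u)\}$.

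\emph{Second derivatives.} Fix indices $i,j,l$ and let $\psi(u,\rho)=\partial_i\partial_j(g_\rho)_l(u)$. By (O1) the limit $\psi_0(u)=\lim_{\rho\downarrow0}\psi(u,\rho)$ exists in $[-\infty,\infty]$. By (O2), after shrinking $U$, it is identically $+\infty$, identically $-\infty$, or bounded. In the first case $(*)$ lets us assume $\psi\ge0$. By Fatou's lemma, the integral of $\psi(\cdot,\rho)$ over a segment in $U$ parallel to the $i$th axis then tends to infinity. But this integral is a difference of two values of $\partial_j(g_\rho)_l$, which are bounded by the Lipschitz constant of $g$. The second case is excluded in the same way. So $\psi_0$ is bounded, and by $(*)$ we may assume that $\psi$ is bounded. Repeating this for all indices gives $\|D^2g_\rho\|\le C$ on $U$ for $\rho<\rho_0$.

\emph{The estimates.} By the Arzel\`a--Ascoli theorem, $Dg_\rho\to DG$ locally uniformly on $U$. One more shrinking of $U$ and $\rho_0$ gives $\|M^{-1}\|\le C$. By \eqref{exp2} and Taylor's formula,
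\[
g_{\rho'}(u')=g_\rho(u')+O(\rho)=g_\rho(u)+M(u'-u)+O(\rho+\|u'-u\|^2)=Mu'+O(\rho+\|u'-u\|^2).
\]
Multiplying by $\rho'$ proves \eqref{coneB}.
\end{proof}

\begin{theorem}[Piecewise smooth losses]\label{thm:coneC}
Let \eqref{QG} hold and let $f$ be piecewise smooth at $x^*$. There are an admissible ball $U$, an invertible matrix $J$ and $\rho_0,C>0$ such that, for $u\in U$, $0<\rho<\rho_0$ and $M\in\CM(x^*+\rho u)$,
\begin{equation}\label{coneC}
\|M-J\|\le C\rho,\qquad \|g(x^*+\rho u)-\rho Ju\|\le C\rho^2 .
\end{equation}
\end{theorem}
\begin{proof}
Discard the pieces with $\Gamma_l(x^*)\ne\nabla f(x^*)$, which are inactive near $x^*$. Let $g^l$ be the map obtained from $g$ by replacing $\nabla f$ with $\Gamma_l$, and let $J_l=Dg^l(x^*)$. Then $g^l(x^*)=0$, and each value $G(u)$ equals some $J_lu$.

The ranges of the singular $J_l$, and the spaces $J_l\ker(J_l-J_{l'})$ with $J_l\ne J_{l'}$, are finitely many proper subspaces. Since $G$ is onto and homogeneous, there is $\bar u$ with $0<\|\bar u\|<1$ such that $G(\bar u)$ lies in none of them. All $J_l$ with $J_l\bar u=G(\bar u)$ then equal one invertible matrix $J$.

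As $(u,\rho)\to(\bar u,0)$, we have $g_\rho(u)\to G(\bar u)$ and $g^l(x^*+\rho u)/\rho\to J_l\bar u$. So for $u$ near $\bar u$ and small $\rho$, every piece active at $x^*+\rho u$ has $J_l=J$. Now \eqref{coneC} follows from \eqref{active} and the Lipschitz continuity of $Dg^l$.
\end{proof}

\section{Accelerated Proximal Newton Pursuit}\label{sec:alg}
An iteration starts with the proximal step of PSNP:
\begin{equation}\label{pg}
w^k\in\prox(x^k-\alpha\nabla f(x^k)),\qquad S^k:=\supp(w^k),\qquad t_k:=\|g(x^k)\|.
\end{equation}
If $S^k=\supp(x^k)$ and $t_k>0$, a trial point $\hat x$ is computed by one of the rules below. The same rule is used throughout the run. A rule returns nothing if it meets a singular or undefined matrix, or a point whose support is not $S^k$.

\medskip\noindent{\bf Rule A.} Choose $M\in\CM(x^k)$ and let $y^k=x^k-M^{-1}g(x^k)$. Let $I_k$ be the set of $i<k$ for which $y^i$ was computed, has support $S^k$ and satisfies $g(y^i)\ne0$. If $I_k=\emptyset$ or $g(y^k)=0$, return $\hat x=y^k$. Otherwise write $\nu^i=g(y^i)/\|g(y^i)\|$ and $\theta_{ki}=\|g(y^k)\|/\|g(y^i)\|$. Choose $i\in I_k$ minimizing
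\begin{equation}\label{score}
\|\nu^k-\nu^i\|+\theta_{ki}+\frac1{i+1},
\end{equation}
and return $\hat x=y^k-\theta_{ki}(y^i-y^k)$.

\medskip
The other two rules use a counter $j$ and a fixed sequence $u^1,u^2,\dots$ that is dense in the unit ball of $\R^n$. Let $u$ be the restriction of $u^j$ to $S^k$. If the previous trial point was accepted, let $b=x^k$ and let $M_-$ be the matrix $M$ of the previous iteration. Otherwise \emph{restart}: let $b=x^k+jt_ku$ and, for Rule C, choose $M_-\in\CM(b)$. Put $t=\|g(b)\|$.

\medskip\noindent{\bf Rule B} $(\omega=5/2)$. Choose $M\in\CM(b)$ and let $y=b-(1-\sqrt t\,)M^{-1}g(b)$.

\medskip\noindent{\bf Rule C} $(\omega=2+\sqrt2)$. Let
\[
z=b-M_-^{-1}g(b)+jt^{\sqrt2}u,\qquad M\in\CM(z),\qquad y=b-M^{-1}g(b)+jt^2u .
\]
Both rules return
\begin{equation}\label{xhat}
\hat x=y-M^{-1}g(y)+j^3t^\omega u .
\end{equation}
The acceptance tests are
\begin{gather}
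F(\hat x)\le F(x^k)-\tfrac\sigma4\|w^k-x^k\|^2,\qquad \|\hat x-x^k\|^2\le\|w^k-x^k\|,\label{test1}\\
\|g(\hat x)\|\le j^7t_k^\omega .\label{test2}
\end{gather}

\begin{algorithm}[ht]
\caption{Accelerated proximal Newton pursuit}\label{alg}
\begin{algorithmic}[1]
\State Choose $x^0$, $\sigma>0$, $\alpha>0$ and a rule. Set $j=1$.
\For{$k=0,1,2,\dots$}
\State Compute $w^k$, $S^k$ and $t_k$ by \eqref{pg}.
\State If $S^k=\supp(x^k)$ and $t_k>0$, apply the rule.
\If{a point $\hat x$ is returned that satisfies \eqref{test1} and, for Rules B and C, also \eqref{test2}}
\State Set $x^{k+1}=\hat x$. The iteration is \emph{successful}.
\Else
\State Set $x^{k+1}=w^k$ and $j=j+1$. Rules B and C restart at their next use.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:cost}
Two comments on the design are in order.
\begin{itemize}
\item[A.] A successful iteration that follows a successful one uses one proximal operation, one value of $F$, two gradients, one generalized Hessian and one new factorization. The gradient in \eqref{test2} is reused in the next proximal step. Rule A also searches through $k$ stored pairs of vectors.
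\item[B.] Rule A learns the inverse of the homogeneous map $G$ from earlier points. In Rules B and C, each multiple of $u$ is somewhat larger than the error of the estimate to which it is added. The new point is therefore seen from $x^*$ in a direction close to $u$. No rule needs to know the pieces of $f$.
\end{itemize}
\end{remark}

\subsection{Convergence analysis}
We use the step size condition of \cite{ZXWP}. Fix $\tau>0$, let $\Omega^0=\{x:F(x)\le F(x^0)\}$ and put
\[
c_0=\sup_{x\in\Omega^0}5\big(\|x\|^2+\tau^2\|\nabla f(x)\|^2+\tau\lambda\|x\|_q^q\big)\in[0,\infty].
\]
\begin{assumption}\label{ass}
$\nabla f$ is $\sigma_0$-Lipschitz on $\{x:\|x\|^2\le c_0\}$, and $\alpha\le\min\{\tau,1/(\sigma+\sigma_0)\}$.
\end{assumption}
If $q>0$ or $f$ is coercive, then $\Omega^0$ is compact and $c_0<\infty$. The next two results adapt the arguments of \cite[Section 4.1]{ZXWP}.

\begin{lemma}\label{lem:descent}
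Under Assumption \ref{ass}, for every $k$,
\begin{equation}\label{descent}
F(w^k)\le F(x^k)-\tfrac\sigma2\|w^k-x^k\|^2,\qquad F(x^{k+1})\le F(x^k)-\tfrac\sigma4\|w^k-x^k\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $x=x^k\in\Omega^0$, and let $d=w^k-x$. By the definition of $w^k$,
\[
\tfrac1{2\alpha}\|d\|^2+\langle\nabla f(x),d\rangle+\lambda\|w^k\|_q^q\le\lambda\|x\|_q^q .
\]
Young's inequality gives $\|d\|^2\le4\tau^2\|\nabla f(x)\|^2+4\tau\lambda\|x\|_q^q$. Thus $\|w^k\|^2\le5\|x\|^2+\frac54\|d\|^2\le c_0$, and so $f(w^k)\le f(x)+\langle\nabla f(x),d\rangle+\frac{\sigma_0}2\|d\|^2$. Adding this to the displayed inequality proves the first claim. The second follows from it and \eqref{test1}. In particular $x^{k+1}\in\Omega^0$, and induction applies.
\end{proof}

\begin{theorem}\label{thm:global}
Let Assumption \ref{ass} hold and let $x^*$ be an accumulation point of $\{x^k\}$.
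\begin{itemize}
\item[1)] {\bf(Support identification)} $x^*$ is P-stationary, and $S^k=\supp(x^k)=S^*$ for large $k$.
\item[2)] {\bf(Sequence convergence)} If \eqref{QG} holds, then $x^k\to x^*$.
\end{itemize}
\end{theorem}
\begin{proof}
1) By \eqref{descent}, $w^k-x^k\to0$. By \eqref{test1}, $x^{k+1}-x^k\to0$, and hence $w^{k+1}-w^k\to0$. The nonzero entries of $w^k$ have modulus at least $c$. So $S^k$ is eventually constant and equals the support of every accumulation point. Also $\supp(x^{k+1})=S^k$ by construction. Passing to the limit in the inequality that defines $w^k$, with $\|\cdot\|_q^q$ lower semicontinuous, shows that $x^*$ is P-stationary.

2) $F$ is continuous on the set of vectors with support $S^*$, so all accumulation points have the value $\lim F(x^k)$. By \eqref{QG}, $x^*$ is an isolated accumulation point. Since $x^{k+1}-x^k\to0$, the whole sequence converges to it \cite[Lemma 4.10]{MS}.
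\end{proof}

\subsection{Local convergence rate}
If $x^*=0$, then $x^k=0$ for large $k$. So let $x^*\neq0$. Then $\|x^*\|^2<c_0$, so $\nabla f$ is Lipschitz near $x^*$ and Section \ref{sec:opt} applies. Suppose that \eqref{QG} holds and $x^k=x^*$ for some large $k$. Then \eqref{descent} forces $w^k=x^*$, and the sequence stays there. We call these cases \emph{finite termination}. All the rates below hold trivially for them, and we exclude them in the proofs.

\begin{lemma}\label{lem:accept}
Let Assumption \ref{ass} hold. Let $x^*$ be an accumulation point at which \eqref{QG} holds and $\nabla f$ is directionally differentiable. Then $t_k\asymp e_k$, and $t_k=O(\beta^k)$ for some $\beta\in(0,1)$. Moreover, there is $\varepsilon>0$ such that, for large $k$, every $\hat x\in\R^s$ with $\|\hat x-x^*\|\le\varepsilon e_k$ satisfies \eqref{test1}.
\end{lemma}
\begin{proof}
By \eqref{exp1}, $t_k^2\asymp e_k^2\asymp F(x^k)-F^*$. The gradient of the penalty is Lipschitz near $x^*$ in $\R^s$, so the equation in Proposition \ref{prop:prox} gives $t_k=O(\|w^k-x^k\|)$. By \eqref{descent}, $F(x^k)-F^*$ therefore decreases geometrically.

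Since $F(w^k)\ge F^*$ for large $k$, \eqref{descent} also gives
\[
F(x^k)-\tfrac\sigma4\|w^k-x^k\|^2\ge F^*+\tfrac12\big(F(x^k)-F^*\big)\ge F^*+\tfrac\eta2e_k^2 .
\]
As $F(\hat x)=F^*+O(\varepsilon^2e_k^2)$, the first test holds for small $\varepsilon\le1$. The second holds for large $k$ because $\|\hat x-x^k\|^2\le4e_k^2$ and $e_k=O(\|w^k-x^k\|)$.
\end{proof}

\begin{theorem}[Superquadratic convergence]\label{thm:A}
Run Algorithm \ref{alg} with Rule A under Assumption \ref{ass}. Let $x^*$ be an accumulation point at which \eqref{SOSC} holds and $\nabla f$ is directionally differentiable. Then $x^k$ converges to the strict local minimizer $x^*$, and $e_{k+1}=o(e_k)$. If $f$ is $SC^2$ at $x^*$, then
\[
\|x^{k+1}-x^*\|=o\big(\|x^k-x^*\|^2\big).
\]
Unless termination is finite, all but finitely many iterations are successful.
\end{theorem}
\begin{proof}
Convergence follows from Lemma \ref{lem:sosc} and Theorem \ref{thm:global}. For large $k$ the matrices $M^{-1}$ are bounded, so $y^k$ is defined and $a^k:=y^k-x^*=O(e_k)$. If $f$ is $SC^2$ at $x^*$, then $a^k=O(e_k^2)$ by \eqref{exp2}. By Lemma \ref{lem:accept} it suffices to prove
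\begin{equation}\label{goalA}
\hat x-x^*=o(\|a^k\|).
\end{equation}
If $g(y^k)=0$ for some large $k$, then $\hat x=y^k=x^*$ and termination is finite. So we may assume that every large index $i$ belongs to $I_k$ for all $k>i$.

We first show that the minimum of \eqref{score} tends to zero. Given $\epsilon>0$, fix a large $i_0\ge1/\epsilon$. The set $\{\nu^i:i\ge i_0\}$ lies in the unit sphere, so it has a finite $\epsilon$-net $\{\nu^i:i\in I\}$ with $\min I\ge i_0$. Since $g(y^k)\to0$, for large $k$ we have $I\subseteq I_k$ and $\theta_{ki}\le\epsilon$ for all $i\in I$. The minimum is then at most $3\epsilon$.

Hence the chosen index $i=i(k)$ satisfies $i\to\infty$, $\theta:=\theta_{ki}\to0$ and $\nu^k-\nu^i\to0$. By \eqref{exp1}, $\theta\|a^i\|\asymp\|a^k\|$. By homogeneity and \eqref{exp1} again,
\[
G(a^k)-G(\theta a^i)=g(y^k)-\theta g(y^i)+o(\|a^k\|)=\|g(y^k)\|(\nu^k-\nu^i)+o(\|a^k\|)=o(\|a^k\|).
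\]
The maps $g_\rho$ are strongly monotone with a common modulus, so their limit $G$ is strongly monotone. Thus $a^k-\theta a^i=o(\|a^k\|)$. Since $\hat x-x^*=(a^k-\theta a^i)+\theta a^k$, this proves \eqref{goalA}.
\end{proof}

\begin{theorem}[Orders $5/2$ and $2+\sqrt2$]\label{thm:BC}
Run Algorithm \ref{alg} under Assumption \ref{ass}, and let \eqref{QG} hold at an accumulation point $x^*$. Then $x^k$ converges to the strict local minimizer $x^*$, and the following hold.
\begin{itemize}
\item[1)] If Rule B is used and $f$ is $SC^2$ and definable at $x^*$, then
\[\|x^{k+1}-x^*\|=O\big(\|x^k-x^*\|^{5/2}\big).\]
\item[2)] If Rule C is used and $f$ is piecewise smooth at $x^*$, then
\[\|x^{k+1}-x^*\|=O\big(\|x^k-x^*\|^{2+\sqrt2}\big).\]
\end{itemize}
In both cases, unless termination is finite, all but finitely many iterations are successful.
\end{theorem}
\begin{proof}
Convergence follows from Theorem \ref{thm:global} and Lemma \ref{lem:sosc}. If all late iterations are successful, then $j$ is eventually constant, and \eqref{test2} with $t_k\asymp e_k$ gives the rates. Suppose instead that infinitely many iterations are unsuccessful. Then the counter takes every positive integer value.

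Take $U$ and $\rho_0$ from Theorem \ref{thm:coneB} or Theorem \ref{thm:coneC}. Let $U_1\subset U_2$ be the balls concentric with $U$ having one third and two thirds of its radius. Put
\[
\K=\{x^*+\rho v:\ v\in U_2,\ 0<\rho<\rho_0\}.
\]
By density, there are arbitrarily large $j$ for which the restriction $u$ of $u^j$ to $S^*$ lies in $U_1$. Fix such a $j$, and let $k_0$ be the first iteration that begins with this counter. Then $k_0\ge j-1$, and iteration $k_0$ is a restart. We show that, if $j$ is large, every iteration $k\ge k_0$ is successful. This is the desired contradiction.

All implied constants below are independent of $j$ and $k$. By Lemma \ref{lem:accept}, $t_k=O(\beta^j)$ for $k\ge k_0$. So any fixed power of $j$ times any fixed positive power of $t_k$ is small, uniformly in $k\geq k_0$. Since $u\in U_1$, for large $j$ and small $\rho>0$ we also have
\begin{equation}\label{steer}
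x=x^*+\rho u+O(\rho/j)\quad\Longrightarrow\quad x\in\K\ \text{ and }\ \|g(x)\|\asymp\|x-x^*\|\asymp\rho .
\end{equation}
We prove by induction that at each iteration $k\ge k_0$,
\begin{equation}\label{inv}
b\in\K,\qquad t=O(jt_k),\qquad\text{and, for Rule C,}\quad\|M_--J\|\le t^{\sqrt2-1}.
\end{equation}

\emph{The restart.} At $k_0$ we have $b=x^*+jt_ku+O(t_k)$, so \eqref{steer} gives the first two claims. By \eqref{coneC}, $\|M_--J\|=O(t)$, which gives the third.

\emph{Rule B.} Assume \eqref{inv} and write $b=x^*+\rho v$ with $v\in U_2$ and $\rho\asymp t$. By \eqref{coneB}, $M^{-1}g(b)=\rho v+O(\rho^2)$. Hence
\[
y=x^*+\rho'v',\qquad \rho'=\sqrt t\,\rho,\qquad v'=v+O(\sqrt t\,)\in U .
\]
A second use of \eqref{coneB} gives
\begin{equation}\label{errB}
y-M^{-1}g(y)-x^*=O\big(\rho'(\rho+t)\big)=O(t^{5/2}).
\end{equation}

\emph{Rule C.} By \eqref{coneC}, for $x\in\K$ and any matrix $N$ close to $J$,
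\begin{equation}\label{chord}
x-N^{-1}g(x)-x^*=O\big(\|N-J\|\,\|x-x^*\|+\|x-x^*\|^2\big).
\end{equation}
Assume \eqref{inv}. Applying \eqref{chord} to $(b,M_-)$ gives $z=x^*+jt^{\sqrt2}u+O(t^{\sqrt2})$. By \eqref{steer} and \eqref{coneC}, $z\in\K$ and
\begin{equation}\label{MJ}
\|M-J\|=O(jt^{\sqrt2}).
\end{equation}
Since $jt^{1+\sqrt2}\le t^2$, applying \eqref{chord} to $(b,M)$ gives $y=x^*+jt^2u+O(t^2)$. So $y\in\K$, and applying \eqref{chord} to $(y,M)$ gives
\begin{equation}\label{errC}
y-M^{-1}g(y)-x^*=O\big(j^2t^{2+\sqrt2}\big).
\end{equation}

\emph{Acceptance.} For both rules, \eqref{xhat} with \eqref{errB} or \eqref{errC} yields $\hat x=x^*+j^3t^\omega u+O(j^2t^\omega)$. By \eqref{steer}, $\hat x\in\K$ and
\[
\|g(\hat x)\|\asymp\|\hat x-x^*\|\asymp j^3t^\omega=O(j^{3+\omega}t_k^\omega).
\]
As $3+\omega<7$, test \eqref{test2} holds. Also $\|\hat x-x^*\|\le\varepsilon e_k$, so \eqref{test1} holds by Lemma \ref{lem:accept}. The iteration is successful.

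\emph{The next iteration.} It has $b=\hat x\in\K$ with residual $t_{k+1}$, which gives the first two claims in \eqref{inv}. For Rule C we have $\omega(\sqrt2-1)=\sqrt2$, so
\[
t_{k+1}^{\sqrt2-1}\asymp j^{3(\sqrt2-1)}t^{\sqrt2}.
\]
Since $3(\sqrt2-1)>1$, this exceeds the bound \eqref{MJ} for large $j$. The induction is complete.
\end{proof}

\subsection{Optimality of the order $2+\sqrt2$}
Consider any deterministic method that makes an infinite sequence of calls. Each call returns one of $f$, $\nabla f$ or $\nabla^2f$ at a point chosen from the earlier answers. Memory and arithmetic are unrestricted.

Fix an integer $p\ge0$. A call is \emph{excess} if, counting from the last Hessian call or from the start, it is at least the third gradient call or at least the $(p+1)$th value call. With $p=2$, PSNP makes only finitely many excess calls when its unit steps are eventually accepted. By Remark \ref{rem:cost}, so does Algorithm \ref{alg} when its iterations are eventually successful.

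\begin{theorem}\label{thm:low}
Let $q\in[0,1)$, $\lambda,\alpha>0$ and $n\ge2p+7$. For every deterministic method there is a strongly convex $f\in C^3(\R^n)$, with Lipschitz gradient and Hessian, such that the following hold.
\begin{itemize}
\item[1)] $F$ has a local minimizer $x^*$ satisfying \eqref{SOSC}, and no other point is P-stationary with step $\alpha$.
\item[2)] If the method makes finitely many excess calls on $f$, then there is $C>0$ such that, for all $k\ge1$, every point $x$ queried up to the $k$th Hessian call satisfies
\[
\|x-x^*\|\ge\exp\big(-C(2+\sqrt2)^k\big).
\]
\end{itemize}
In particular, no Q-order or R-order above $2+\sqrt2$ can be guaranteed at the cost of PSNP.
\end{theorem}
\begin{proof}
\emph{A class of losses.} Let $a=(R,\dots,R)$. Let $\CF$ consist of the functions $\frac12\|x-a\|^2+\phi(x)$ with $\phi\in C^3$ and $\|\phi\|_{C^3}:=\max_{m\le3}\sup\|D^m\phi\|\le\frac14$. Take $R$ large. Then, for every $f\in\CF$, we have $\|\nabla F(a)\|\le1$ and $\frac12I\preceq\nabla^2F\preceq2I$ on $\mathcal O=\{x:\min_ix_i>R/2\}$. So $\nabla F$ has exactly one zero $\xi(f)$ in $\mathcal O$, and \eqref{SOSC} holds there. Every P-stationary point satisfies $\|x-a\|_\infty\le\kappa/\alpha+\frac14$. It therefore lies in $\mathcal O$ and equals $\xi(f)$. This proves 1) for all $f\in\CF$.

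Let $f$ and $f+\phi$ belong to $\CF$, with zeros $\xi$ and $\xi'$. Suppose that $\nabla\phi(\xi)=\Delta v$ with $\Delta>0$ and $\|v\|=1$, and put $\ell(x)=\langle v,x-\xi\rangle$. The Hessian bounds give $\Delta/2\le\|\xi'-\xi\|\le2\Delta$ and $\Delta\langle v,\xi-\xi'\rangle\ge\frac12\|\xi'-\xi\|^2$. Hence
\begin{equation}\label{move}
\|\xi'-\xi\|\le2\Delta,\qquad|\ell(\xi')|\ge\Delta/8 .
\end{equation}

We start from $\frac12\|x-a\|^2$ and answer each call with the current loss. Before certain calls we make a \emph{move}, that is, we add a perturbation that changes no earlier answer. Fix a smooth function $\chi$ that equals $1$ on $\{\|x\|\le\frac12\}$ and $0$ on $\{\|x\|\ge1\}$. Write $\chi_r(x)=\chi((x-\xi)/r)$, where $\xi$ is the current zero.

\emph{Phases and rounds.} The excess calls divide the run into phases. We arrange that, when a phase begins, the current zero $\xi_0$ has not been queried. Choose $\Delta_{-1}\in(0,1]$ smaller than its distance to all earlier query points. Put $\Delta_0=\Delta_{-1}/100$ and $\epsilon_k=2^{-k}\epsilon_0$, where $0<\epsilon_0\le10^{-4}$ is fixed below. For $k\ge0$ define
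\begin{equation}\label{Delta}
\Delta_{3k+1}=\epsilon_k\Delta_{3k-1}^2,\qquad
\Delta_{3k+2}=\epsilon_k\Delta_{3k}\Delta_{3k+1},\qquad
\Delta_{3k+3}=\epsilon_k\Delta_{3k}\Delta_{3k+2}.
\end{equation}
Then $\Delta_{i+1}\le\Delta_i/100$ for all $i$. The only case that is not immediate follows inductively from $\Delta_{3k+1}/\Delta_{3k}=\Delta_{3k-1}/(2\Delta_{3k-3})$ for $k\ge1$.

Divide the phase into rounds $k=0,1,\dots$, each ending with a Hessian call. By inserting dummy gradient calls just before the Hessian call, we may assume that each completed round has exactly two gradient calls. Number the three derivative calls of round $k$ as $i=3k+1,3k+2,3k+3$.

Just before answering call $i$, let $\xi_{i-1}$ be the current zero. Choose a unit vector $v_i$ such that $\ell_i(x)=\langle v_i,x-\xi_{i-1}\rangle$ vanishes at the pending point and at all points queried in the current and preceding rounds of the phase. These are at most $2p+6<n$ points, so $v_i$ exists. Add the perturbation
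\[
\phi_i=\begin{cases}
\Delta_i\,\chi_r\,\ell_i,& i=3k+1,\\[2pt]
\Delta_i\,\chi_r\,\ell_i\,\ell_{i-1}/\ell_{i-1}(\xi_{i-1}),& i=3k+2,\ 3k+3.
\end{cases}
\]
In the second case take $r=\Delta_{3k}/20$. In the first case take $r\in\{\Delta_{3k-1}/20,\Delta_{3k-1}/80\}$ so that the last Hessian query point, if any, is not in the shell $r/2\le\|x-\xi_{i-1}\|\le r$. This is possible because the two shells are disjoint. In both cases $\nabla\phi_i(\xi_{i-1})=\Delta_iv_i$.

\emph{Separation.} By \eqref{move}, the new zero $\xi_i$ is at distance at least $\Delta_i/8$ from $\{\ell_i=0\}$. The later moves of the phase shift it by at most $2\sum_{l>i}\Delta_l<\Delta_i/40$. Each point queried in the phase lies on the hyperplane of the first derivative call at or after it. Therefore
\begin{equation}\label{sep}
\|x-\xi_l\|\ge\Delta_i/10\quad\text{for every $x$ queried up to call $i$ and every } l\ge\max\{i,0\}.
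\end{equation}
For $i\in\{-1,0\}$ this refers to the points queried before the phase.

\emph{Earlier answers are unchanged.} Let $i=3k+1$. By \eqref{sep}, all points queried up to call $3k-1$ lie outside the support of $\phi_i$. The calls answered since then are value calls, at which $\ell_i=0$, and at most one Hessian call, near which $\phi_i$ is affine. Now let $i\in\{3k+2,3k+3\}$. All points queried up to call $3k$ lie outside the support. The calls answered since then are value calls, at which $\ell_i=0$, and gradient calls, at which $\ell_i=\ell_{i-1}=0$. So no answer changes.

\emph{Size of the moves.} For $i=3k+1$ we have $\|\phi_i\|_{C^3}=O(\Delta_i/r^2)=O(\epsilon_k)$. In the other cases $|\ell_{i-1}|\le r+2\Delta_{i-1}\le2r$ on the support, and $|\ell_{i-1}(\xi_{i-1})|\ge\Delta_{i-1}/8$. Thus $\|\phi_i\|_{C^3}=O(\Delta_i/(r\Delta_{i-1}))=O(\epsilon_k)$. The constants depend only on $\chi$. In phase $N=1,2,\dots$ we choose $\epsilon_0$ so that these norms sum to at most $2^{-N-3}$.

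\emph{Excess calls.} Before answering an excess call, add $\Delta\chi_r\langle v,\cdot-\xi\rangle$ with any unit vector $v$. Take $r$ so small that the closed ball of radius $r$ about $\xi$ contains no past or pending query point other than $\xi$. Take $0<\Delta<r/2$ so small that the perturbation has norm at most $2^{-N-3}$. By \eqref{sep}, an earlier call at $\xi$ can only be a value call, and its answer is unchanged. By \eqref{move}, the new zero lies in the ball and differs from $\xi$. So it is not a query point, and a new phase can begin.

\emph{The limit.} The norms of all perturbations sum to at most $\frac14$. Hence all intermediate losses lie in $\CF$ and converge in $C^3$ to some $f\in\CF$. This loss is consistent with every answer, and the zeros converge to $x^*=\xi(f)$.

If there are finitely many excess calls, the last phase has infinitely many rounds, and \eqref{sep} holds with $x^*$ in place of $\xi_l$. Put $A_k=-\ln\Delta_{3k-1}$ and $B_k=-\ln\Delta_{3k}$. By \eqref{Delta},
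\[
A_{k+1}=2A_k+B_k+O(k+1),\qquad B_{k+1}=2A_k+2B_k+O(k+1).
\]
So $Z_k=\sqrt2A_k+B_k$ satisfies $Z_{k+1}=(2+\sqrt2)Z_k+O(k+1)$. This gives $B_k\le Z_k=O((2+\sqrt2)^k)$, which proves 2).
\end{proof}

\subsection{Some examples}
\begin{example}[The losses in \cite{ZXWP}]
The least squares, logistic and quadratic compressed sensing losses are smooth, and the squared hinge loss has a piecewise affine gradient. All four are piecewise smooth. Under Assumption \ref{ass} and \eqref{QG}, Rule C has order $2+\sqrt2$ for each of them and every $q\in[0,1)$. For the squared hinge loss, any number of samples may lie exactly on the margin. Rule B also covers $f(x)={\rm dist}^2(Ax-b,\mathcal C)$ with $\mathcal C$ the positive semidefinite cone. This loss is semialgebraic and has a strongly semismooth gradient \cite{SS}.
\end{example}

\begin{example}[The known methods are exactly quadratic at a kink]\label{ex:kink}
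Let $n=1$, $q=0$, $\alpha<2/3$ and $2\alpha\lambda<1$. For small $z$, let $f'(1+z)=z-z^2$ if $z\ge0$, and $f'(1+z)=\frac32z+z^2$ if $z\le0$. Then $x^*=1$ is P-stationary and satisfies \eqref{SOSC}. A Newton step maps the error $z>0$ to $-z^2/(1-2z)$, and the error $z<0$ to $z^2/(\frac32+2z)$. A proximal step multiplies the error by a factor close to $1-\alpha$ or $1-\frac32\alpha$. So PSNP with unit steps has $e_{k+1}\asymp e_k^2$. The Traub--Shamanskii iteration maps $z>0$ to $(\frac12+o(1))z^2$, so it too is exactly quadratic. Rule C has order $2+\sqrt2$ here.
\end{example}

\begin{example}[The weaker assumptions are strictly weaker]
Let $q=0$ and let $x^*$ have full support. For $n=2$, let $z_+$ and $z_-$ be the larger and the smaller of $|z_1|,|z_2|$, and put
\[
f(x^*+z)=\tfrac12z_+^2+\tfrac16\max\{2z_--z_+,0\}^2 .
\]
This loss is $C^1$, piecewise quadratic and satisfies \eqref{QG}. Its Hessian is singular wherever $2z_-<z_+$, so \eqref{SOSC} fails while Theorem \ref{thm:BC} applies. For $n=1$, the choice $f'(x^*+z)=2z+z^2\sin(1/z)$ satisfies \eqref{SOSC}. This gradient is differentiable but not semismooth at $x^*$, and Theorem \ref{thm:A} still gives superlinear convergence.
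\end{example}

\section{Conclusion}\label{sec:con}
With two gradients and one generalized Hessian per iteration, \eqref{P} can be solved superquadratically under the assumptions of \cite{ZXWP}. Approaching the minimizer inside a cone gives order $5/2$ for definable $SC^2$ losses and the optimal order $2+\sqrt2$ for piecewise smooth losses, in both cases under quadratic growth. These results are asymptotic. We have not bounded the number of restarts or tested the rules numerically, and we do not claim that the rates of Rules A and B are optimal for their classes.

\end{document}
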